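# Short Convergence Proofs for Subgradient Projections and Perturbed Projections in the Multiple-Sets Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Censor, Motova and Segal that, in Euclidean spaces and with step size in $(0,2/L)$, their simultaneous subgradient projections algorithm converges to a solution of the multiple-sets split feasibility problem whenever one exists. After the standard Fejér estimate, a one-line reflection inequality shows that cluster points are feasible. The proof needs no product space, no operator theory, no bound on the subgradients and no formula for the projections. We also give a direct proof of their convergence theorem for perturbed projections, which assumes that a fixed point exists, that the relaxation parameters have a divergent sum, and that the weighted perturbations are summable.

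## 1 Introduction

### 1.1 The multiple-sets split feasibility problem

Let $C_1,\dots,C_t\subseteq R^n$ and $Q_1,\dots,Q_r\subseteq R^m$ be nonempty closed convex sets, and let $A$ be a real $m\times n$ matrix. The *multiple-sets split feasibility problem* (MSSFP) asks for a point

$$x^*\in\bigcap_{i=1}^t C_i\quad\text{with}\quad Ax^*\in\bigcap_{j=1}^r Q_j. \tag{1}$$

The case $t=r=1$ is due to Censor and Elfving [6], and Byrne [3] solved it with the CQ-algorithm. Yang [18] replaced the projections in that algorithm by subgradient projections, as Censor and Lent [8] had done for convex feasibility. The general problem was posed in [7].

Censor, Motova and Segal [9] proposed two algorithms for the MSSFP. Their main result, [9, Theorem 6], is the convergence of a simultaneous subgradient algorithm when (1) has a solution. In Section 2 we prove it under exactly their hypotheses. Section 3 treats their second result, [9, Theorem 15], in which the sets are replaced by approximations with summable weighted errors. The Appendix applies the method to Yang's theorem, without the interior-point assumption made in the appendix of [9]. All spaces are finite-dimensional, as in [9], whose statements we number as in the version of May 1, 2006.

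### 1.2 Earlier proofs and the present simplification

In [9] the subgradient theorem is derived from Yang's theorem through a product space. Later work handles algorithms of this kind through directed operators and demiclosedness; see Censor and Segal [10], Wang and Xu [16], Cegielski [4], and Cegielski, Reich and Zalas [5]. Dang and Gao [12] study an extrapolated simultaneous variant.

The shortest earlier route known to us is Yang's argument, carried out directly for several sets. It has two parts.

1. A Fejér estimate shows that the iterates are bounded and that their distances to the approximating half-spaces tend to zero.
2. Cluster points are shown to be feasible. For a violated constraint $f(y)>0$, the distance to the half-space is $f(y)/\|\xi\|$, where $\xi$ is the chosen subgradient. One invokes the theorem that subgradients are bounded on bounded sets [1, Proposition 7.8] and deduces that the violation tends to zero.

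The second part appears, for example, in [9, Appendix] and [5, Example 2.10]. Even the argument of Bauschke, Chen and Wang [2, Lemma 3.1], which concerns only norm limits, goes through boundedness of the gradients.

We keep the first part, which is standard, and prove it in Lemma 1. We replace the second by the inequality

$$f(2y-p)\ge 2f(y),$$

valid for every point $p$ of the half-space built at $y$. If $y$ and $p$ tend to the same limit $y^*$, it gives $f(y^*)\ge 2f(y^*)$, that is, $f(y^*)\le0$. This removes the boundedness theorem, the distance formula, and the distinction between violated and satisfied constraints. We have not found this use of the inequality in the literature.

For perturbed projections, [9] relies on inverse strong monotonicity and on the generalized Krasnoselskii–Mann theorem of Zhao and Yang [19]. Related general theorems are due to Combettes [11] and Xu [17]. We use none of these. We show that the unperturbed operator brings every point it moves strictly closer to each fixed point, and then use the triangle inequality and compactness. The idea of combining strict decrease with compactness is taken from the theory of paracontractions of Elsner, Koltracht and Neumann [13]. The treatment of summable errors is the usual quasi-Fejér one, as in [11].

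## 2 The simultaneous subgradient algorithm

Fix weights $\alpha_i>0$ and $\beta_j>0$, and let $\lambda=\|A\|^2$ be the spectral radius of $A^TA$. To treat all constraints alike, we index them by $l=1,\dots,t+r$ and put

$$(B_i,w_i,K_i):=(I,\alpha_i,C_i),\qquad (B_{t+j},w_{t+j},K_{t+j}):=(A,\beta_j,Q_j). \tag{2}$$

Then (1) says that $B_lx^*\in K_l$ for all $l$. Throughout Sections 2 and 3,

$$L:=\sum_l w_l\|B_l\|^2=\sum_{i=1}^t\alpha_i+\lambda\sum_{j=1}^r\beta_j,\qquad 0<\gamma<2/L,\qquad \kappa:=\gamma(2-\gamma L)>0. \tag{3}$$

We use two textbook facts. A real-valued convex function on a Euclidean space is continuous [14, Corollary 10.1.1]. The projection $P_K(y)$ onto a nonempty closed convex set $K$ is the unique point of $K$ satisfying

$$\langle y-P_K(y),\,p-P_K(y)\rangle\le0\quad\text{for all }p\in K. \tag{4}$$

**Lemma 1** *If the vectors $h$ and $u_l$ satisfy $\langle u_l,B_lh\rangle\ge\|u_l\|^2$ for all $l$, then*

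$$\Big\|h-\gamma\sum_l w_lB_l^Tu_l\Big\|^2\le\|h\|^2-\kappa\sum_l w_l\|u_l\|^2. \tag{5}$$

**Proof.** Put $v=\sum_l w_lB_l^Tu_l$ and $S=\sum_l w_l\|u_l\|^2$. The hypothesis gives $\langle v,h\rangle\ge S$. The Cauchy–Schwarz inequality gives $\|v\|^2\le(\sum_l w_l\|B_l\|\|u_l\|)^2\le LS$. Hence $\|h-\gamma v\|^2\le\|h\|^2-2\gamma S+\gamma^2LS$. ■

**Lemma 2** *Let $\xi$ be a subgradient of a real-valued convex function $f$ at $y$, and let $H=\{p\mid f(y)+\langle\xi,p-y\rangle\le0\}$. Then $H$ contains $\{p\mid f(p)\le0\}$, and*

$$f(2y-p)\ge2f(y)\quad\text{for all }p\in H. \tag{6}$$

**Proof.** The inclusion follows from the subgradient inequality $f(p)\ge f(y)+\langle\xi,p-y\rangle$. For $p\in H$, the subgradient inequality at $2y-p$ gives $f(2y-p)\ge f(y)-\langle\xi,p-y\rangle\ge2f(y)$. ■

As in [9], suppose in this section that $K_l=\{y\mid f_l(y)\le0\}$, where each $f_l$ is a real-valued convex function on the whole of $R^n$ or $R^m$. In the notation (2), their algorithm reads as follows.

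**Algorithm 3** [9, Algorithm 5]

**Initialization:** Choose any $x^0\in R^n$.

**Iterative step:** Given $x^k$, choose any $\xi^{l,k}\in\partial f_l(B_lx^k)$ for each $l$, and set

$$H_{l,k}=\{p\mid f_l(B_lx^k)+\langle\xi^{l,k},p-B_lx^k\rangle\le0\}, \tag{7}$$

$$u_l^k=B_lx^k-P_{H_{l,k}}(B_lx^k),\qquad x^{k+1}=x^k-\gamma\sum_l w_lB_l^Tu_l^k. \tag{8}$$

The projections exist because $H_{l,k}$ is closed and convex and contains $K_l$. Formula (7) corrects an evident misprint in [9, (13)], where the function defining $Q_j$ is evaluated at $x^k$ instead of $Ax^k$.

**Theorem 4** [9, Theorem 6] *If (1) has a solution and $0<\gamma<2/L$, then every sequence generated by Algorithm 3 converges to a solution of (1).*

**Proof.** Let $z$ be any solution. By Lemma 2, $B_lz\in H_{l,k}$, so (4) gives $\langle u_l^k,B_l(x^k-z)\rangle\ge\|u_l^k\|^2$. Lemma 1 with $h=x^k-z$ yields

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\kappa\sum_l w_l\|u_l^k\|^2. \tag{9}$$

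Hence $u_l^k\to0$ for every $l$, and $\{x^k\}$ is bounded, so some subsequence converges to a point $x^*$. By (6), with $y=B_lx^k$ and $p=P_{H_{l,k}}(y)$,

$$f_l(B_lx^k+u_l^k)\ge2f_l(B_lx^k).$$

Passing to the limit along the subsequence gives $f_l(B_lx^*)\ge2f_l(B_lx^*)$. Thus $f_l(B_lx^*)\le0$ for every $l$, and $x^*$ is a solution. By (9) with $z=x^*$, the sequence $\|x^k-x^*\|$ is nonincreasing. It has a subsequence tending to zero, so $x^k\to x^*$. ■

## 3 The perturbed projection method

In this section (1) need not have a solution. Let $\Omega\subseteq R^n$ be a further nonempty closed convex set. Following [9], which builds on Santos and Scheimberg [15], step $k$ uses nonempty closed convex sets $\Omega_k$ and $K_{l,k}$ in place of $\Omega$ and $K_l$. Write $R_K:=I-P_K$ and define

$$T(x):=x-\gamma\sum_l w_lB_l^TR_{K_l}(B_lx),\qquad N(x):=P_\Omega(T(x)). \tag{10}$$

Define $T_k$ and $N_k$ in the same way from $K_{l,k}$ and $\Omega_k$. These $N$ and $N_k$ are the operators (26) and (27) of [9], where the step size is called $s$.

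**Definition 5** *For $\rho>0$ and nonempty closed convex sets $K,K'$, let $d_\rho(K,K'):=\sup_{\|y\|\le\rho}\|P_K(y)-P_{K'}(y)\|$. The perturbation at step $k$ is*

$$\delta_k(\rho):=d_\rho(\Omega_k,\Omega)+\gamma\sum_l w_l\|B_l\|\,d_\rho(K_{l,k},K_l). \tag{11}$$

Adding two instances of (4) gives $\langle R_Ky-R_Ky',P_Ky-P_Ky'\rangle\ge0$. Since $P_K+R_K=I$, we obtain the familiar inequalities

$$\langle R_Ky-R_Ky',y-y'\rangle\ge\|R_Ky-R_Ky'\|^2, \tag{12}$$

$$\|P_Ky-P_Ky'\|^2\le\|y-y'\|^2-\|R_Ky-R_Ky'\|^2. \tag{13}$$

**Lemma 6** *The operators $T$, $N$ and $N_k$ are nonexpansive. If $N(z)=z$ and $\|N(x)-z\|=\|x-z\|$, then $N(x)=x$.*

**Proof.** For arbitrary $x$ and $z$, put $u_l=R_{K_l}(B_lx)-R_{K_l}(B_lz)$ and $v=R_\Omega(T(x))-R_\Omega(T(z))$. Then

$$T(x)-T(z)=x-z-\gamma\sum_l w_lB_l^Tu_l,\qquad N(x)-N(z)=T(x)-T(z)-v. \tag{14}$$

By (12), Lemma 1 applies with $h=x-z$. Together with (13) it gives

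$$\|N(x)-N(z)\|^2+\|v\|^2\le\|T(x)-T(z)\|^2\le\|x-z\|^2-\kappa\sum_l w_l\|u_l\|^2.$$

So $T$ and $N$ are nonexpansive, and the same computation applies to $N_k$. Under the hypotheses of the last assertion, $v$ and all $u_l$ must vanish. Then (14) reads $N(x)-z=x-z$. ■

**Algorithm 7** [9, Algorithm 14]

**Initialization:** Choose any $x^0\in R^n$.

**Iterative step:** Given $x^k$ and $\varepsilon_k\in[0,1]$, set $x^{k+1}=(1-\varepsilon_k)x^k+\varepsilon_kN_k(x^k)$.

**Theorem 8** *Suppose that $0<\gamma<2/L$, that $N$ has a fixed point, and that*

$$\sum_{k=0}^\infty\varepsilon_k=\infty,\qquad\sum_{k=0}^\infty\varepsilon_k\delta_k(\rho)<\infty\quad\text{for every }\rho>0. \tag{15}$$

*Then every sequence generated by Algorithm 7 converges to a fixed point of $N$.*

**Proof.** If $\rho$ bounds $\|T(y)\|$ and all $\|B_ly\|$, then nonexpansiveness of $P_{\Omega_k}$ gives

$$\|N_k(y)-N(y)\|\le\|T_k(y)-T(y)\|+\|P_{\Omega_k}(T(y))-P_\Omega(T(y))\|\le\delta_k(\rho).$$

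Since $T$ is nonexpansive, one $\rho$ serves for all $y$ in a given bounded set. Therefore

$$\sum_k\varepsilon_k\|N_k(y^k)-N(y^k)\|<\infty\quad\text{for every bounded sequence }\{y^k\}. \tag{16}$$

Let $z$ be any fixed point of $N$. By the triangle inequality,

$$\|x^{k+1}-z\|\le(1-\varepsilon_k)\|x^k-z\|+\varepsilon_k\|N_k(x^k)-z\|. \tag{17}$$

As $N_k$ is nonexpansive, the right-hand side is at most $\|x^k-z\|+\varepsilon_k\|N_k(z)-N(z)\|$. By (16) with $y^k=z$, the sequence $\{x^k\}$ is bounded. By (16) again, the numbers $\eta_k:=\varepsilon_k\|N_k(x^k)-N(x^k)\|$ are summable.

The function $g_z(x):=\|x-z\|-\|N(x)-z\|$ is continuous and nonnegative. By Lemma 6, it vanishes only at fixed points of $N$. From (17),

$$\|x^{k+1}-z\|\le\|x^k-z\|-\varepsilon_kg_z(x^k)+\eta_k. \tag{18}$$

Summing gives $\sum_k\varepsilon_kg_z(x^k)<\infty$, so $\liminf_k g_z(x^k)=0$ by (15). Hence some subsequence converges to a point $x^*$ with $g_z(x^*)=0$, and $x^*$ is a fixed point. Now (18) with $z=x^*$ gives, for every $j$,

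$$\limsup_{k\to\infty}\|x^k-x^*\|\le\|x^j-x^*\|+\sum_{k\ge j}\eta_k.$$

The right-hand side tends to zero as $j$ runs through that subsequence. ■

Theorem 8 contains [9, Theorem 15]. The second condition in (15) is condition (30) of [9], and the first follows from their assumption $\sum_k\varepsilon_k(1-\varepsilon_k)=\infty$ with $\varepsilon_k\in(0,1)$. Their assumption of Mosco convergence is not needed.

The limit has the usual interpretation. The proximity function $F(x)=\frac12\sum_l w_l\|R_{K_l}(B_lx)\|^2$ is convex and differentiable, with $T=I-\gamma\nabla F$; see [4, Proposition 3]. By (4), $N(z)=z$ holds exactly when $z\in\Omega$ and $\langle\nabla F(z),y-z\rangle\ge0$ for all $y\in\Omega$, that is, when $z$ minimizes $F$ over $\Omega$. Taking unperturbed sets and $\varepsilon_k=1$ therefore also recovers [9, Theorem 8], which is [7, Theorem 3].

## Appendix: The relaxed CQ-algorithm

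Let $c:R^n\to R$ and $q:R^m\to R$ be convex. Let $H_k$ and $G_k$ be the sets of Lemma 2 for $c$ at $x^k$ and for $q$ at $Ax^k$, respectively, with any choice of subgradients. Starting from any $x^0$, Yang's algorithm is

$$u^k=Ax^k-P_{G_k}(Ax^k),\qquad y^k=x^k-\gamma A^Tu^k,\qquad x^{k+1}=P_{H_k}(y^k). \tag{19}$$

**Theorem 9** [18, Theorem 1] *Suppose that $\gamma>0$, $\gamma\lambda<2$, and that the system $c(x)\le0$, $q(Ax)\le0$ has a solution. Then every sequence generated by (19) converges to a solution.*

**Proof.** Let $z$ be any solution, so that $z\in H_k$ and $Az\in G_k$. By (4), $\langle u^k,A(x^k-z)\rangle\ge\|u^k\|^2$. The computation in Lemma 1, with the single matrix $A$ and weight $1$, combines with (13) to give

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\gamma(2-\gamma\lambda)\|u^k\|^2-\|y^k-x^{k+1}\|^2. \tag{20}$$

Thus $\{x^k\}$ has a cluster point $x^*$, while $u^k\to0$ and $y^k-x^{k+1}\to0$. It follows that $x^{k+1}-x^k\to0$. Since $x^{k+1}\in H_k$ and $Ax^k-u^k\in G_k$, Lemma 2 gives

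$$c(2x^k-x^{k+1})\ge2c(x^k),\qquad q(Ax^k+u^k)\ge2q(Ax^k).$$

Passing to the limit along a subsequence that converges to $x^*$, we get $c(x^*)\le0$ and $q(Ax^*)\le0$. Then (20) with $z=x^*$ shows that $x^k\to x^*$. ■

## References

[1] H.H. Bauschke and J.M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Review* **38** (1996), 367–426.

[2] H.H. Bauschke, J. Chen and X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, *Journal of Nonlinear and Convex Analysis* **15** (2014), 129–135; arXiv:1211.1639.

[3] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems* **18** (2002), 441–453.

[4] A. Cegielski, Landweber-type operator and its properties, arXiv:1411.1904.

[5] A. Cegielski, S. Reich and R. Zalas, Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators, arXiv:1812.07450.

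[6] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numerical Algorithms* **8** (1994), 221–239.

[7] Y. Censor, T. Elfving, N. Kopf and T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, *Inverse Problems* **21** (2005), 2071–2084.

[8] Y. Censor and A. Lent, Cyclic subgradient projections, *Mathematical Programming* **24** (1982), 233–235.

[9] Y. Censor, A. Motova and A. Segal, Perturbed projections and subgradient projections for the multiple-sets split feasibility problem, *Journal of Mathematical Analysis and Applications* **327** (2007), 1244–1256.

[10] Y. Censor and A. Segal, The split common fixed point problem for directed operators, *Journal of Convex Analysis* **16** (2009), 587–600.

[11] P.L. Combettes, Solving monotone inclusions via compositions of nonexpansive averaged operators, *Optimization* **53** (2004), 475–504.

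[12] Y. Dang and Y. Gao, A new simultaneous subgradient projection algorithm for solving a multiple-sets split feasibility problem, *Applications of Mathematics* **59** (2014), 37–51.

[13] L. Elsner, I. Koltracht and M. Neumann, Convergence of sequential and asynchronous nonlinear paracontractions, *Numerische Mathematik* **62** (1992), 305–319.

[14] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, USA, 1970.

[15] P.S.M. Santos and S. Scheimberg, A projection algorithm for general variational inequalities with perturbed constraint sets, *Applied Mathematics and Computation* **181** (2006).

[16] F. Wang and H.-K. Xu, Cyclic algorithms for split feasibility problems in Hilbert spaces, *Nonlinear Analysis* **74** (2011), 4105–4111.

[17] H.-K. Xu, A variable Krasnosel'skiĭ–Mann algorithm and the multiple-set split feasibility problem, *Inverse Problems* **22** (2006), 2021–2034.

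[18] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, *Inverse Problems* **20** (2004), 1261–1266.

[19] J. Zhao and Q. Yang, Several solution methods for the split feasibility problem, *Inverse Problems* **21** (2005), 1791–1799.
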